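\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\round}[1]{[#1]_r}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The Price of Asynchrony in Mixed-Integer Linear Programming: Sharp Feasibility Margins for Rounding with Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents can find a feasible point of a mixed-integer linear program (MILP) by tightening its constraints, solving the relaxation, and rounding. We determine how much tightening is needed when the agents are asynchronous and must finish even if $t$ of them stall. We first show that every deterministic protocol needs, in each two-sided constraint, a margin of half the sum of the $t+1$ largest absolute coefficients. When agents cannot wait at all, communication does not help, and the margin used in granular rounding is exactly optimal. Next, we give a deterministic polynomial-time protocol whose margin is $1+\varepsilon$ times this lower bound, plus a term that does not depend on $t$. For fixed $\varepsilon$ and $p$ constraints, that term is $O(\log 2p)$ times the hereditary discrepancy of the constraint matrix, which even a centralized method must pay. It can instead be taken to be a constant times the largest column norm. Thus the costs of integrality and of asynchrony add, and the leading constant in the cost of asynchrony is $1/2$.
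\end{abstract}

\section{Introduction}

Many multi-agent systems must make integer decisions under shared constraints. A standard approach is to solve a linear relaxation and round its solution. Rounding moves the constraint values, so the relaxation is first tightened by a margin. The size of this margin decides whether the relaxation is feasible and how much cost is lost.

Fina, Petersen, and Hale~\cite{fina} developed this approach for asynchronous agents, using the granular MILPs of Neumann, Stein, and Sudermann-Merx~\cite{neumann}. Each agent rounds its own variables to the nearest integer, and a constraint with coefficient vector $f_i$ is tightened by $\frac12\|f_i\|_1$. No agent has to wait for another in order to round. However, this margin grows linearly with the number of agents in the constraint.

A centralized method can do far better. Its best margin is the hereditary discrepancy of the constraint matrix, up to a factor of two~\cite{lsv}. Polynomial-time algorithms come within a logarithmic factor of that value~\cite{bansal,jiangreis}. By the recent proof of the Koml\'os conjecture~\cite{gfl1} and its algorithmic forms~\cite{gfl2,anand}, a constant times the largest column norm also suffices. This raises the question of how much of the granular margin is forced by asynchrony.

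We answer this question for agents that must finish while up to $t$ of them, called stragglers, are stalled. Write $\|f\|_{(k)}$ for the sum of the $k$ largest absolute entries of $f$. For every matrix $F$ with $p$ rows, we show that the best two-sided margin $\mu_t(F)$ satisfies
\begin{equation}\label{eq:main}
\max\Big\{\tfrac12\max_i\|f_i\|_{(t+1)},\ \tfrac12\herdisc(F)\Big\}\le \mu_t(F)\le \tfrac{1+\varepsilon}{2}\max_i\|f_i\|_{(t+1)}+\Big(16\ln(2p)+\tfrac{32}{\varepsilon^2}\Big)\herdisc(F)
\end{equation}
for all $\varepsilon\in(0,1]$. Centralized rounding is the case $t=0$, and granular rounding is the case in which all agents but one may stall.

One might try to prove the upper bound by waiting for all but $t$ agents and rounding their variables centrally. This fails because asynchronous agents cannot agree on who has responded, even when $t=1$~\cite{flp}. Good roundings for two different sets of responders can differ in many entries, and a mixture of them has no guarantee. Our agents instead build a fractional rounding from small steps and never fully agree on which steps were taken. Each straggler leaves only one direction uncertain, and every new step is chosen conjugate to the uncertain directions with respect to the Hessian of a potential. A straggler therefore costs one dimension, and ultimately one unrounded variable.

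Other distributed MILP methods with feasibility guarantees use margins that grow, in the worst case, with the number of coupling constraints~\cite{vujanic,falsone,camisa}. They rely on continued participation by every agent. Sums of largest coefficients appear in budgeted robust optimization~\cite{bertsimas}, where a bound on the number of deviating entries is an assumption. Here it is derived from the communication model. We are not aware of earlier work on discrepancy rounding as a fault-tolerant task.

Our proofs use several existing ideas. The lower bound uses the extended BG simulation~\cite{gafni}, together with a signed count of executions in the spirit of~\cite{attiyapaz}. The handshake in our algorithm is adapted from the safe agreement protocol of Borowsky and Gafni~\cite{bglr}. Deterministic rounding by small steps along a potential appears in~\cite{lrr,pesenti}. Our two potentials build on the determinant estimate of~\cite{jiangreis} and on the spectral constructions of~\cite{gfl2,anand}.

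The contributions are these:
\begin{itemize}
\item We show that the errors of any protocol that tolerates $t$ stragglers come arbitrarily close to all vertices of a unit cube in any $t+1$ coordinates. Hence granularity exactly characterizes rounding without waiting (Theorems~\ref{thm:cube} and~\ref{thm:lower}).
\item We give an asynchronous algorithm that runs a potential-based rounding method at a loss of one dimension per straggler (Algorithm~\ref{alg:main} and Theorem~\ref{thm:conv}).
\item We prove the upper bound in~\eqref{eq:main} row by row, and an asynchronous form of the Koml\'os bound that has no logarithmic factor (Theorem~\ref{thm:upper}).
\item We derive feasibility and suboptimality guarantees for MILPs (Theorem~\ref{thm:milp}).
\end{itemize}

Section~\ref{sec:form} states the model and the problems. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:bounds} derives the margins, and Section~\ref{sec:conc} closes the paper.

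\medskip
\noindent\textbf{Notation and Terminology} Let $[m]=\{1,\dots,m\}$ and $Q=[-1,1]^m$. The all-ones vector is $\bone$, and $\round{\cdot}$ is any nearest integer. An unmarked $\|\cdot\|$ is the Euclidean or spectral norm, and $\|f\|_{(k)}=\|f\|_1$ when $k\ge m$. For $V\subseteq[m]$, the space $\R^V$ consists of the vectors supported on $V$, and $u_V$ is the projection of $u$ onto it. Vector inequalities and absolute values are entrywise, and $\preceq$ is the semidefinite order. A matrix $F\in\R^{p\times m}$ has rows $f_i^T$ and largest column norm $\|F\|_{\mathrm{col}}$, and
\[
\herdisc(F)=\max_{V\subseteq[m]}\ \min_{\chi\in\{-1,1\}^m}\|F\chi_V\|_\infty .
\]

\section{Formulating Asynchronous Rounding}\label{sec:form}

We consider the MILPs of~\cite{fina}, except that $F$ may be real.

\begin{problem}[Original MILP]\label{prob:milp}
\[
\underset{(x,\tilde y)\in X\times\Z^m}{\textnormal{minimize}}\ a^Tx+d^T\tilde y\quad\textnormal{subject to}\quad Ex+F\tilde y\le h,\quad y^{\mathrm{lo}}\le\tilde y\le y^{\mathrm{up}},
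\]
where $X\subset\R^n$ is a compact polyhedron, $F\in\R^{p\times m}$, and $y^{\mathrm{lo}},y^{\mathrm{up}}\in\Z^m$.
\end{problem}

\begin{problem}[Tightened LP]\label{prob:lp}
Given $\mu\in\R^p$,
\[
\underset{(x,y)\in X\times\R^m}{\textnormal{minimize}}\ a^Tx+d^Ty\quad\textnormal{subject to}\quad Ex+Fy\le h-\mu,\quad y^{\mathrm{lo}}\le y\le y^{\mathrm{up}}.
\]
\end{problem}

Granular rounding takes $\mu=\frac12\rho$, where $\rho_i=\|f_i\|_1$. In~\cite{neumann,fina} the feasible region is first enlarged without adding integer points, which is a separate step from the choice of margin.

There are $m$ primal agents. Agent $j$ initially knows $y_j$ and no other entry of $y$, while $F$ and $d$ are known to all. There may also be auxiliary agents without inputs, such as dual agents. Each agent owns a register of unlimited size. In one \emph{operation}, an agent either writes to its register or takes a \emph{snapshot} of all registers. An \emph{execution} is an arbitrary interleaving of operations.

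This is the standard asynchronous model. Registers can simulate messages, so our lower bounds hold for message passing on any network. Conversely, snapshots can be implemented by messages when fewer than half of the agents stall~\cite{afek,abd}.

\begin{definition}[Resilient Rounding]\label{def:protocol}
A \emph{rounding protocol} is a deterministic program for each agent, under which primal agent $j$ may irrevocably output some $\tilde y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$. It is \emph{$t$-resilient} if, whenever at most $t$ agents stall forever, every other primal agent outputs. An \emph{error} of the protocol is a vector $\tilde y-y$ that arises from some $y\in\R^m$ and some execution in which all primal agents output. The protocol has \emph{margin} $\mu$ if $F(\tilde y-y)\le\mu$ for all errors, and \emph{two-sided margin} $\mu$ if $|F(\tilde y-y)|\le\mu$ for all errors.
\end{definition}

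A straggler may resume at any time, so its late output must fit the outputs already made. A protocol with margin $\mu$ maps every feasible point of Problem~\ref{prob:lp} to a feasible point of Problem~\ref{prob:milp}.

\begin{problem}[Optimal Margin]\label{prob:margin}
Given $F$ and $t$, find the margins of $t$-resilient rounding protocols. In particular, find the infimum $\mu_t(F)$ of $\|\mu\|_\infty$ over their two-sided margins.
\end{problem}

\section{Lower Bounds and the Necessity of Granularity}\label{sec:lower}

The errors of nearest-integer rounding fill a unit cube. Our first result shows that no resilient protocol can avoid such cubes.

\begin{theorem}[Unavoidable Cubes]\label{thm:cube}
Fix a $t$-resilient rounding protocol and a set $J\subseteq[m]$ with $1\le|J|\le t+1$. There is a vector $c\in[-\frac12,\frac12]^m$ supported on $J$ such that, for every $\chi\in\{-1,1\}^m$, the point $c+\frac12\chi_J$ is a limit of errors of the protocol.
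\end{theorem}
\emph{Proof:} See Appendix~\ref{app:cube}. \hfill$\blacksquare$

\begin{theorem}[Necessary Margins]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $t\ge m-1$. A $t$-resilient protocol with margin $\mu$ exists if and only if
\begin{equation}\label{eq:gran}
Fc\le\mu-\tfrac12\rho\quad\text{for some }c\in[-\tfrac12,\tfrac12]^m .
\end{equation}
In that case there is such a protocol that does not communicate.
\item For every $t$, every two-sided margin $\mu$ of a $t$-resilient protocol satisfies $\mu_i\ge\frac12\|f_i\|_{(t+1)}$ for all $i$, and $\|\mu\|_\infty\ge\frac12\herdisc(F)$.
\end{enumerate}
\end{theorem}
\emph{Proof:} Take $J=[m]$ in Theorem~\ref{thm:cube} and maximize $f_i^T(c+\frac12\chi)$ over $\chi$. This gives~\eqref{eq:gran}. Conversely, given $c$, agent $j$ outputs an element of $\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ within $\frac12$ of $y_j+c_j$. Then $F(\tilde y-y)\le Fc+\frac12\rho\le\mu$.

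For the second part, let $J$ index the $\min\{t+1,m\}$ largest entries of $|f_i|$. Two of the values $f_i^T(c+\frac12\chi_J)$ differ by $\|f_i\|_{(t+1)}$, and both lie in $[-\mu_i,\mu_i]$. Finally, every error for the input $y=\frac12\bone_V$ has the form $\frac12\chi_V$. \hfill$\blacksquare$

Condition~\eqref{eq:gran} is a granularity condition. It says that the inner parallel set of the polyhedron of allowed errors meets $[-\frac12,\frac12]^m$. The shift $c$ accounts for biased rules, such as rounding down in a packing problem.

\begin{remark}
These bounds apply to any deterministic method for Problem~\ref{prob:milp} with private local constraints, whether or not it relaxes and rounds. Take $E=-F$ and $h=\mu$, and let only agent $j$ know the set $X_j=\{y_j\}$ and the bounds $\lfloor y_j\rfloor,\lceil y_j\rceil$. Then Problem~\ref{prob:lp} is feasible, and the feasible points of Problem~\ref{prob:milp} are exactly the roundings with $F(\tilde y-y)\le\mu$.
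\end{remark}

\begin{remark}
By fixing the coins, the bounds extend to randomized protocols that terminate and are correct for every coin sequence. They do not cover systems that can solve consensus. Examples are systems with a coordinator that never stalls, and randomized protocols that only terminate almost surely~\cite{aspnes}.
\end{remark}

\section{Distributed Algorithm}\label{sec:alg}

\subsection{Algorithm Definition}

The agents build a displacement $u\in Q$ for which $Fu$ is small and $y+u$ is nearly integral in most coordinates. Such coordinates are frozen, and $V$ denotes the set of unfrozen ones. The steps are guided by potentials that do not depend on $y$, so an agent can evaluate them without hearing from the stragglers.

\begin{definition}[Descent Scheme]\label{def:scheme}
A \emph{descent scheme} with parameters $s\in\mathbb N$ and $L\ge1$ assigns to each $V\subseteq[m]$ a set $S_V\subseteq Q$ and a function $\Psi_V$. With $N_V$ the set of points of $Q$ within distance $1/L$ of some point of $S_V$, the following must hold.
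\begin{enumerate}
\item[(D1)] We have $0\in S_{[m]}$. If $V'\subseteq V$, then $S_V\subseteq S_{V'}$ and $0\le\Psi_{V'}\le\Psi_V\le L$ on $S_V$.
\item[(D2)] If $|V|>s$ and $\hat u\in N_V$, then $\Psi_V$ is smooth near $\hat u$, and its third derivative at $\hat u$ along any unit vector is at most $L$ in absolute value. Moreover, there is a subspace $\mathcal E(V,\hat u)\subseteq\R^V$ of dimension at least $t+2$ on which $g^T\nabla^2\Psi_V(\hat u)g\le-\|g\|^2/L$.
\item[(D3)] In the setting of (D2), let $u\in S_V$ and $g\in\mathcal E(V,\hat u)$ satisfy $u+g\in Q$, $\|u-\hat u\|+\|g\|\le1/L$, and $\Psi_V(u+g)\le\Psi_V(u)$. Then $u+g\in S_V$.
\end{enumerate}
\end{definition}

Two such schemes are constructed in Section~\ref{sec:bounds}. For now, fix one and set the stepsize to $\delta=1/(24L^2m^3)$.

\subsection{Communications and Algorithm Statement}

Each register holds its owner's input and list of \emph{requests}. A request is either a \emph{step} $g\in\R^m$ or a \emph{freeze} of one coordinate. It carries a \emph{slot} number in $\{1,2,\dots\}$. It is first written as \emph{open} and later marked \emph{accepted} or \emph{withdrawn}. A snapshot determines the following data.
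\begin{itemize}
\item A slot is \emph{closed} if it has an accepted step. The \emph{current slot} $\ell$ is the first slot that is not closed.
\item The \emph{leading step} $\hat g_k$ of a closed slot $k$ is its accepted step with the smallest agent index. The \emph{estimate} is $\hat u=\sum_{k<\ell}\hat g_k$.
\item The set $V$ consists of the coordinates that have no accepted freeze.
\item A primal agent is \emph{busy} if it has not written its input or has an open request.
\end{itemize}
A step is \emph{admissible} for the snapshot if $g\in\mathcal E(V,\hat u)$, $\|g\|=\delta$, and
\begin{align}
&g_j=0&&\text{if $y_j$ is unwritten or $j$ has an open freeze},\label{eq:a1}\\
&g^T\nabla^2\Psi_V(\hat u)(g'-\hat g_k)=0&&\text{for each open step $g'$ in a slot $k<\ell$},\label{eq:a2}\\
&d^Tg=0,\quad\nabla\Psi_V(\hat u)^Tg\le0.\label{eq:a3}
\end{align}
Each busy agent contributes at most one equation to \eqref{eq:a1}--\eqref{eq:a2}. If at most $t$ agents are busy, there are at most $t+1$ equations in all, and the inequality can be met by a change of sign. An admissible step then exists whenever (D2) applies.

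\begin{algorithm}[ht]
\caption{Asynchronous rounding, as run by primal agent $j$}\label{alg:main}
\KwIn{$y_j$, $t$, $d$, and a descent scheme}
\KwOut{$\tilde y_j$}
Write $y_j$\;
\While{true}{
Take a snapshot and compute $\ell$, $\hat u$, and $V$\;
\uIf{$|V|\le s$}{Output $\round{y_j+\hat u_j}$ and stop\;}
\uElseIf{some $j'\in V$ has a written input and $\dist(y_{j'}+\hat u_{j'},\Z)\le5m\delta$}{Write an open freeze of $j'$ in slot $\ell$\;}
\uElseIf{at most $t$ agents are busy}{Write an open admissible step in slot $\ell$\;}
\Else{Return to the start of the loop\;}
Take a second snapshot\;
Mark the request withdrawn if slot $\ell$ is closed in that snapshot, and accepted otherwise\;
}
\end{algorithm}

Choices in Algorithm~\ref{alg:main} are made by any fixed rule. Several steps can be accepted in one slot, and a straggler can change the leading step of an old slot long after the others have moved on. Condition~\eqref{eq:a2} makes such changes harmless.

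\subsection{Convergence Analysis}

Fix an execution. The leading step of a closed slot $k$ changes finitely often. Let $g_k$ be its final value, and let $V_k$ be the set $V$ in the snapshot from which $g_k$ was computed. Define the \emph{true iterates} $u_k=g_1+\dots+g_k$, with $u_0=0$ and $V_0=[m]$. No agent needs to know them.

\begin{lemma}[Estimates and True Iterates]\label{lem:views}
Consider any snapshot, with data $\ell$, $\hat u$, and $V$.
\begin{enumerate}
\item We have $V\subseteq V_{\ell-1}$.
\item The vector $u_{\ell-1}-\hat u$ is a sum of terms $g'-\hat g_k$, where the $g'$ are distinct open steps in slots $k<\ell$. In particular, $\|u_{\ell-1}-\hat u\|\le2m\delta$.
\item If a freeze of $j$ in a slot $k<\ell$ is ever accepted, then every admissible step has $g_j=0$.
\end{enumerate}
\end{lemma}
\emph{Proof:} For $\ell>1$, the snapshot that produced $g_{\ell-1}$ was taken before slot $\ell-1$ closed. It is therefore earlier than the given one, and $V$ only shrinks over time. This proves the first claim.

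A request that is ever accepted was written before its slot closed, because its owner's second snapshot showed the slot unclosed. If that slot is $k<\ell$, the request is thus open or accepted in the given snapshot. For a freeze, this gives $g_j=0$, either by~\eqref{eq:a1} or because $j\notin V$. For $g_k$, either it is already accepted, in which case it is the leading step, or it is open. Each agent has at most one open request, so at most $m$ slots are of the latter kind. \hfill$\blacksquare$

\begin{lemma}[Descent of the True Iterates]\label{lem:descent}
An admissible step exists whenever Algorithm~\ref{alg:main} calls for one. For $\ell=0$ and for every slot $\ell$ that closes:
\begin{enumerate}
\item for each $j$, either $(u_\ell)_j=0$ or $\lfloor y_j\rfloor+2m\delta\le y_j+(u_\ell)_j\le\lceil y_j\rceil-2m\delta$;
\item $u_\ell\in S_{V_\ell}$ and $\Psi_{V_\ell}(u_\ell)\le L-\ell\delta^2/(4L)$.
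\end{enumerate}
Consequently, at most $4L^2/\delta^2$ slots close.
\end{lemma}
\emph{Proof:} Provisionally, let an agent halt if it has no admissible step. Both claims hold for $\ell=0$. Assume them for $\ell-1$, put $u=u_{\ell-1}$, and consider a snapshot with current slot $\ell$. The first claim gives $\|u\|_\infty\le1-2m\delta$, so $\hat u\in Q$ by Lemma~\ref{lem:views}. That lemma and (D1) also give $u\in S_V$ and $\hat u\in N_V$. Hence (D2) applies if $|V|>s$, and no agent halts for lack of a step.

Now take the snapshot that produced $g=g_\ell$. If $g_j\ne0$, then $j\in V$ and $y_j$ is written. The freeze test failed, so $\dist(y_j+\hat u_j,\Z)>5m\delta$. Both $y_j+u_j$ and $y_j+u_j+g_j$ are within $3m\delta$ of $y_j+\hat u_j$. They therefore lie between the same two consecutive integers, at distance more than $2m\delta$ from each. By induction, these integers are $\lfloor y_j\rfloor$ and $\lceil y_j\rceil$. This proves the first claim, and also $u+g\in Q$.

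Put $\zeta=u-\hat u$. Lemma~\ref{lem:views} and~\eqref{eq:a2} give $g^T\nabla^2\Psi_V(\hat u)\zeta=0$. The segments from $\hat u$ to $u$ and to $u+g$ lie in $N_V$. Expanding both values about $\hat u$ gives
\begin{align*}
\Psi_V(u+g)-\Psi_V(u)&\le\nabla\Psi_V(\hat u)^Tg+g^T\nabla^2\Psi_V(\hat u)\zeta+\tfrac12g^T\nabla^2\Psi_V(\hat u)g+\tfrac L6\big(\|\zeta+g\|^3+\|\zeta\|^3\big)\\
&\le-\frac{\delta^2}{2L}+6Lm^3\delta^3=-\frac{\delta^2}{4L}.
\end{align*}
By (D1), $\Psi_V(u)\le\Psi_{V_{\ell-1}}(u)$, and by (D3), $u+g\in S_V$. This proves the second claim. The bound on the number of slots follows from $\Psi_{V_\ell}(u_\ell)\ge0$. \hfill$\blacksquare$

\begin{theorem}[Overall Convergence]\label{thm:conv}
Algorithm~\ref{alg:main} is a $t$-resilient rounding protocol. Each of its errors has the form $\tilde y-y=u+\zeta$, where $u\in S_\emptyset$, $d^Tu=0$, and
\begin{equation}\label{eq:zeta}
|f^T\zeta|\le\tfrac12\|f\|_{(s)}+\|f\|_\infty\quad\text{for all }f\in\R^m .
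\end{equation}
Each agent writes $O(L^6m^6)$ times. If all but $t$ agents perform an operation at least once every $B$ time steps, then those agents output within $O(BL^6m^7)$ time steps.
\end{theorem}
\emph{Proof:} An agent has at most $m$ accepted freezes. After it completes any other request, the slot of that request is closed. Hence it makes at most $m+1+4L^2/\delta^2=O(L^6m^6)$ requests.

Suppose that at most $t$ agents stall forever. After the last write of the execution, only those agents are busy. Any other agent that has not output takes another snapshot and then either writes or outputs, so it outputs. For the time bound, consider $3B$ consecutive time steps with no write. A busy agent writes within two operations, so none of the timely agents is busy in this period, and all of them have output by its end. The bound follows from the total number of writes.

Consider the first moment at which $|V|\le s$. Let $V^*$ and $\ell^*$ be the unfrozen set and current slot at that moment, and put $u=u_{\ell^*-1}$. Then $u\in S_\emptyset$ by Lemma~\ref{lem:descent} and (D1), and $d^Tu=0$ by~\eqref{eq:a3}. No later snapshot produces a new request, so no slot beyond $\ell^*$ closes. Every estimate used for an output therefore satisfies $\|\hat u-u\|\le2m\delta+\delta\le3m\delta<\frac12$. Since $y_j+u_j\in[\lfloor y_j\rfloor,\lceil y_j\rceil]$, the output $\tilde y_j$ is $\lfloor y_j\rfloor$ or $\lceil y_j\rceil$. Moreover, $\zeta=\tilde y-y-u$ satisfies
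\[
|\zeta_j|\le\dist(y_j+u_j,\Z)+6m\delta .
\]
If $j\notin V^*$, then a freeze of $j$ was accepted in some slot $k\le\ell^*$. The freeze test and Lemma~\ref{lem:views} give $\dist(y_j+(u_{k-1})_j,\Z)\le7m\delta$. By the same lemma, no step in a slot after $k$ moves coordinate $j$. Thus $\dist(y_j+u_j,\Z)\le8m\delta$. Since $14m\delta\le1/m$, we obtain $|\zeta_j|\le1/m$ outside $V^*$ and $|\zeta_j|\le\frac12+1/m$ on $V^*$. This gives~\eqref{eq:zeta}. \hfill$\blacksquare$

\section{Feasibility and Suboptimality Bounds}\label{sec:bounds}

To match Theorem~\ref{thm:lower}, we need descent schemes in which $s$ is barely larger than $t+1$. Their potentials must be concave in almost all directions. Fix $\varepsilon\in(0,1]$ and set
\[
s=\lceil(1+\varepsilon)(t+1)\rceil .
\]
Assume $F\neq0$, and let $\Delta$ be a known number such that every $k\times k$ minor of $F$ is at most $\Delta^k$ in absolute value, for all $k$. The least such number is at most $2\herdisc(F)$~\cite{lsv}.

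\begin{lemma}[Determinant Scheme]\label{lem:det}
There is a descent scheme with $L=m^2+8\ln(2p)+14/\varepsilon^2$ such that every $u\in S_\emptyset$ satisfies $\|Fu\|_\infty\le\big(8\ln(2p)+14/\varepsilon^2\big)\Delta$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:det}. \hfill$\blacksquare$

\begin{lemma}[Column Scheme]\label{lem:col}
Let $K=60/\varepsilon$. There is a descent scheme with $L=O(m^{10})$ such that every $u\in S_\emptyset$ satisfies $\|Fu\|_\infty\le\big(K(12+\ln 2K)+1\big)\|F\|_{\mathrm{col}}$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:col}. \hfill$\blacksquare$

We count local computation in the real-number model, with elementary functions and symmetric eigendecomposition as primitives. In both schemes, an admissible step is found with polynomially many such operations.

\begin{theorem}[Sufficient Margins]\label{thm:upper}
Let $\Gamma$ be either of
\[
\Big(8\ln(2p)+\frac{16}{\varepsilon^2}\Big)\Delta\qquad\text{and}\qquad\frac{60}{\varepsilon}\Big(17+\ln\frac1\varepsilon\Big)\|F\|_{\mathrm{col}} .
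\]
For every $t\ge0$, Algorithm~\ref{alg:main} with the corresponding scheme is a $t$-resilient rounding protocol that runs in time polynomial in $m$, $p$, and $1/\varepsilon$. Its errors satisfy
\begin{align}
|f_i^T(\tilde y-y)|&\le\mu_i:=\tfrac{1+\varepsilon}{2}\|f_i\|_{(t+1)}+\Gamma\quad\text{for all }i\in[p],\label{eq:mu}\\
|d^T(\tilde y-y)|&\le\tfrac{1+\varepsilon}{2}\|d\|_{(t+1)}+\tfrac32\|d\|_\infty.\label{eq:cost}
\end{align}
In particular, \eqref{eq:main} holds.
\end{theorem}
\emph{Proof:} For every $f$ we have $\|f\|_{(s)}\le\frac{s}{t+1}\|f\|_{(t+1)}\le(1+\varepsilon)\|f\|_{(t+1)}+\|f\|_\infty$. Thus~\eqref{eq:zeta} gives
\[
|f^T\zeta|\le\tfrac{1+\varepsilon}2\|f\|_{(t+1)}+\tfrac32\|f\|_\infty .
\]
With $d^Tu=0$, this proves~\eqref{eq:cost}. For~\eqref{eq:mu}, add the bound on $\|Fu\|_\infty$ from Lemma~\ref{lem:det} or~\ref{lem:col}, and use $\|f_i\|_\infty\le\min\{\Delta,\|F\|_{\mathrm{col}}\}$ and $12+\ln120<16.8$. Taking $\Delta\le2\herdisc(F)$ and applying Theorem~\ref{thm:lower} gives~\eqref{eq:main}. \hfill$\blacksquare$

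Theorems~\ref{thm:lower} and~\ref{thm:upper} determine $\mu_t(F)$ within a factor $O(\log 2p)$ for every $F$ and $t$. They determine it within a factor $1+o(1)$ as the ratio of $\max_i\|f_i\|_{(t+1)}$ to $\|F\|_{\mathrm{col}}$ grows. For matrices with entries in $\{0,\pm1\}$ and at most $k$ nonzeros per column, the worst-case margin is $\Theta(t+\sqrt k)$. The lower bound here comes from a row of $t+1$ ones and from a Hadamard matrix of order between $k/2$ and $k$.

We now return to Problem~\ref{prob:milp}, with $\mu$ from~\eqref{eq:mu}. Let $J_{\mathrm{MILP}}$ be its optimal cost, and let $J_{\mathrm{LP}}$ be that of its untightened relaxation.

\begin{assumption}[Slater's Condition with Margin]\label{as:slater}
There are $\vartheta\in(0,1]$, $\bar x\in X$, and $\bar y\in[y^{\mathrm{lo}},y^{\mathrm{up}}]$ such that $E\bar x+F\bar y\le h-\mu/\vartheta$.
\end{assumption}

\begin{theorem}[Feasibility and Suboptimality]\label{thm:milp}
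Under Assumption~\ref{as:slater}, Problem~\ref{prob:lp} is feasible. Let $(x,y)$ be feasible for it, with cost within $\varepsilon_{\mathrm{LP}}$ of optimal, and let Algorithm~\ref{alg:main} round $y$ to $\tilde y$. Then $(x,\tilde y)$ is feasible for Problem~\ref{prob:milp}, and
\[
a^Tx+d^T\tilde y-J_{\mathrm{MILP}}\le\varepsilon_{\mathrm{LP}}+\vartheta\big(a^T\bar x+d^T\bar y-J_{\mathrm{LP}}\big)+\tfrac{1+\varepsilon}{2}\|d\|_{(t+1)}+\tfrac32\|d\|_\infty .
\]
\end{theorem}
\emph{Proof:} Mix $(\bar x,\bar y)$ and an optimizer of the untightened relaxation with weights $\vartheta$ and $1-\vartheta$. The result is feasible for Problem~\ref{prob:lp} and has cost $J_{\mathrm{LP}}+\vartheta(a^T\bar x+d^T\bar y-J_{\mathrm{LP}})$. Feasibility of $(x,\tilde y)$ follows from~\eqref{eq:mu} and the integrality of the bounds. The cost estimate follows from~\eqref{eq:cost} and $J_{\mathrm{LP}}\le J_{\mathrm{MILP}}$. \hfill$\blacksquare$

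The last two terms replace the rounding loss $\frac12\|d\|_1$ in~\cite[Theorem 3]{fina}. The point $(x,y)$ may come from any LP method. Our resilience guarantee concerns the rounding stage.

\begin{example}
Let each binary variable switch on a unit load during an interval of time, and let each of $p=96$ periods have upper and lower limits on the total load. The matrix $F$ is totally unimodular, so $\Delta=1$. Suppose that $10^4$ loads cover each period. The granular margin is then $5000$, and by Theorem~\ref{thm:lower} it cannot be reduced if agents never wait. If agents can wait for all but $t=10$ of their number, then Theorem~\ref{thm:upper} with $\varepsilon=1$ gives a margin below $70$, regardless of the number of loads.
\end{example}

\section{Conclusion}\label{sec:conc}

The margin needed for asynchronous rounding has two additive parts. One is the discrepancy that a centralized method also pays. The other is the granular margin of only $t+1$ variables, which becomes the full granular margin when agents cannot wait. We do not know whether the logarithm in~\eqref{eq:main} can be removed for protocols with unlimited computation. Our protocol also uses all-to-all communication and has a running time of high degree, and reducing both is left open.

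\appendix

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

Set $y_j=0$ for $j\notin J$, so that these agents output $0$. Restrict the inputs in $J$ to the grid $G=\{0,1/\nu,\dots,1\}$, where $\nu\in\mathbb N$.

A \emph{schedule} is a sequence of $R$ ordered partitions of $J$ into nonempty blocks, called rounds. The initial \emph{view} of agent $j$ is $(j,y_j)$. Its view after a round consists of $j$ and the previous views of all agents in its own block or an earlier block. We use the following known normal form.

\begin{proposition}[\cite{gafni,imbs,bg97,hs}]\label{prop:normal}
For a $t$-resilient protocol and $|J|\le t+1$, there are a number $R$ and a map from final views to outputs with the following property. For every input $y\in G^J$ and every schedule, the resulting outputs are those of the agents in $J$ in some execution of the protocol on input $y$.
\end{proposition}

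This combines two results. The extended BG simulation~\cite{gafni,imbs} lets up to $t+1$ agents, given the inputs of all the others, simulate a $t$-resilient protocol without waiting, so that each obtains its own output. Any task with finitely many inputs that is solvable without waiting is solvable in a fixed number of rounds of the above form~\cite{bg97,hs}. By resilience, the execution in Proposition~\ref{prop:normal} can be continued until all primal agents output.

Give an ordered partition with $k$ blocks the sign $(-1)^{|J|-k}$, and give a schedule the product of the signs of its rounds. For $z\in\{0,1\}^J$, let $P(z\mid y)$ be the sum of the signs of the schedules that produce $z$ on input $y$. Let $z^j$ be $z$ with entry $j$ flipped. We claim that
\begin{equation}\label{eq:nosignal}
P(z\mid y)+P(z^j\mid y)\ \text{ does not depend on }y_j,\qquad\text{and}\qquad\sum_zP(z\mid y)=1 .
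\end{equation}

Call a round \emph{$j$-last} if its last block is $\{j\}$. In a schedule that has a round which is not $j$-last, modify the latest such round as follows. If $j$ shares its block $C$, replace $C$ by $\{j\}$ followed by $C\setminus\{j\}$. Otherwise, merge $\{j\}$ with the next block. The modified round is still not $j$-last, so this map is an involution, and it reverses the sign. It does not change the views of the other agents in that round, and those agents do not see $j$ in later rounds. Their outputs are therefore unchanged, and the paired schedules cancel in both expressions in~\eqref{eq:nosignal}.

In the remaining schedules, every round is $j$-last. The views of the other agents then do not involve $y_j$, which proves the first claim. These schedules correspond, with equal signs, to the schedules of $J\setminus\{j\}$. The second claim follows by induction on $|J|$.

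Let $\partial_j$ be the forward difference in $y_j$ on the grid, and let $\partial=\prod_{j\in J}\partial_j$. By~\eqref{eq:nosignal}, we have $\partial P(z\mid y)=-\partial P(z^j\mid y)$ for every $j$. Hence $|\partial P(z\mid y)|$ does not depend on $z$. An integer input can only be rounded to itself, so telescoping gives
\[
\sum_{y\in(G\setminus\{1\})^J}\partial P(\bone\mid y)=\sum_{y\in\{0,1\}^J}(-1)^{|J|-\|y\|_1}P(\bone\mid y)=P(\bone\mid\bone)=1 .
\]
Thus there is a grid point $y^\nu$ with $\partial P(z\mid y^\nu)\ne0$ for all $z$. Every $z\in\{0,1\}^J$ is therefore output for some input $y$ with $\|y-y^\nu\|_\infty\le1/\nu$. Let $\tau$ be a limit point of $y^\nu$ as $\nu\to\infty$. Then every $z-\tau$ is a limit of errors, and $c=\frac12\bone_J-\tau$ has the required property. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}

Scale $F$ so that $\Delta=1$. Let $\Phi(u)=4\ln\sum_i2\cosh(f_i^Tu/4)$. Then $\Phi(u)\ge\|Fu\|_\infty$ and $\Phi(0)=4\ln(2p)$. Also,
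\[
\nabla^2\Phi(u)\preceq\tfrac14H,\qquad H=\sum_i\pi_if_if_i^T,
\]
where $\pi$ is the probability vector with $\pi_i\propto\cosh(f_i^Tu/4)$. The third derivative of $\Phi$ along a unit vector is $\frac1{16}$ times the third central moment of a variable bounded by $\sqrt m$. It is thus at most $m^{3/2}$ in absolute value.

Let $|V|=v$, and let $\lambda_1\ge\dots\ge\lambda_v\ge0$ be the eigenvalues of $H$ restricted to $V$. As in~\cite{jiangreis}, we apply the Cauchy--Binet formula. The $k$th elementary symmetric function of the eigenvalues is at least $\lambda_k^k$, so
\[
\lambda_k^k\le\sum_{\substack{J\subseteq V\\|J|=k}}\ \sum_{\substack{I\subseteq[p]\\|I|=k}}\det(F_{I,J})^2\prod_{i\in I}\pi_i\le\binom vk\frac1{k!}\le\Big(\frac{8v}{k^2}\Big)^k .
\]
Moreover, $\lambda_k=0$ for $k>p$. Define the nonincreasing sequence
\[
\sigma_v=8\Big(\frac{2p}{k(k+p)}+\frac{t+1}{k^2}\Big),\qquad\text{where }k=\max\{v,s\}-t-1 .
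\]
For $v>s$ we have $\lambda_{v-t-1}\le\sigma_v$, because $1/k\le2p/(k(k+p))$ when $k\le p$. Now set
\[
\Psi_V(u)=\Phi(u)+\frac14\Big(\sum_{v=1}^{|V|}\sigma_v-\sigma_{|V|}\|u_V\|^2\Big),\qquad S_V=\{u\in Q:\Psi_V(u)\le\Psi_{[m]}(0)\}.
\]
Put $\kappa=s-t-1\ge\max\{1,\varepsilon(t+1)\}$. Then $s/\kappa\le2/\varepsilon$, and comparison with an integral gives
\[
\sum_{v=1}^m\sigma_v\le s\sigma_s+16\ln(1+p)+\frac{8(t+1)}{\kappa}\le\frac{48}{\varepsilon^2}+16\ln(2p)+\frac8\varepsilon .
\]
Hence $\Psi_{[m]}(0)\le8\ln(2p)+14/\varepsilon^2$.

On $Q$, removing $j$ from $V$ lowers $\Psi_V$ by at least $\frac14\sigma_{|V|}(1-u_j^2)\ge0$. Since $\Psi_\emptyset=\Phi$, this gives (D1) and the bound on $\|Fu\|_\infty$. For (D2), let $\mathcal E(V,\hat u)$ be spanned by eigenvectors for the $t+2$ smallest eigenvalues $\lambda_{v-t-1},\dots,\lambda_v$ at $\hat u$. On this subspace, the Hessian of $\Psi_V$ is at most $\frac14\sigma_v-\frac12\sigma_v\le-2/m^2$. Condition (D3) is immediate. \hfill$\blacksquare$

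\subsection{Proof of Lemma~\ref{lem:col}}\label{app:col}

The removal of dominant entries, the weighted Gram matrix, and the curvature count below follow Guo, Fang, and Lu~\cite{gfl2}. The resolvent potential follows Anand and Chen~\cite{anand}. Their row data depend on the history of the walk, on which our agents disagree. We therefore use a version that depends only on $(V,u)$, and we prove all of the properties we need.

\emph{Construction.} Scale $F$ so that $\|F\|_{\mathrm{col}}=1$. Set entries smaller than $1/m$ in absolute value to zero, which changes $\|Fu\|_\infty$ by at most $1$ on $Q$. Let $f$ range over the $2p$ signed rows $\pm f_i$, so that $\sum_ff_j^2\le2$ for each coordinate $j$. Put $\theta=K(12+\ln2K)$.

Call a set $T$ \emph{flat} for $f$ if $Kf_j^2\le\|f_T\|^2$ for all $j\in T$. Unions of flat sets are flat, so every set $U$ has a largest flat subset $T$. We reach it by repeatedly deleting an entry that violates flatness. Deleting such an entry from a set of norm $r$ lowers the norm by at least $f_j^2/(2r)\ge|f_j|/(2\sqrt K)$. Therefore
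\begin{equation}\label{eq:peel}
\sum_{j\in U\setminus T}|f_j|\le2\sqrt K\big(\|f_U\|-\|f_T\|\big).
\end{equation}

Given $V$, call $f$ \emph{large} if $\|f_V\|^2>K$. For any other row, let $T$ be the largest flat subset of $V$, and put
\[
r=\|f_T\|,\qquad b(u)=\sum_{j\notin V\setminus T}f_ju_j+\sum_{j\in V\setminus T}|f_j| .
\]
Call such a row \emph{medium} if $r>0$, in which case $1/m\le r\le\sqrt K$. For a medium row, let $\pi_j=f_j^2/r^2$ on $T$ and $\pi_j=0$ elsewhere. Then $\sum_j\pi_j=1$ and $\pi_j\le1/K$. Define
\[
\gamma(u)=\frac{\theta-b(u)}{\sqrt K\,r},\qquad\varphi(u)=11-\gamma(u)+\sum_j\pi_j(1-u_j^2),\qquad w=Ke^{\varphi}.
\]
Let $D_{f,V}$ be the diagonal matrix with entries $f_j^2/(2K)$ on $V$ and zero elsewhere, and set
\[
M_V(u)=\sum_{f\text{ medium}}w\,\pi\pi^T+\sum_{f\text{ large}}D_{f,V},\qquad\Psi_V(u)=\bone^T(I-M_V(u))^{-1}\bone+m-\|u\|^2 .
\]
The set $S_V$ consists of the $u\in Q$ for which:
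\begin{itemize}
\item $f^Tu=0$ for every large row;
\item $b(u)+10\sqrt K\,r\le\theta$ for every other row, which means $\gamma(u)\ge10$ for a medium row;
\item $\|M_V(u)\|<1$ and $\Psi_V(u)\le3m$.
\end{itemize}
For $V=\emptyset$, the second condition reads $f^Tu\le\theta$. This gives the bound in the lemma.

\emph{Proof of (D1).} Let $u\in S_V$ and $V'\subseteq V$, and mark the data for $V'$ with primes. A row that is large for $V'$ is large for $V$.

Suppose that $f$ is not large for $V$. Then $T'$ is the largest flat subset of $T\cap V'$. Only the entries in $(T\cap V')\setminus T'$ can raise $b$, each by at most $2|f_j|$. Thus~\eqref{eq:peel} gives $b'\le b+4\sqrt K(r-r')$, which preserves the condition on $b$. If $r'>0$, put $\varrho=r/r'\ge1$. Then $\gamma'-4\ge\varrho(\gamma-4)$, so $\gamma'-\gamma\ge6(\varrho-1)\ge6\ln\varrho$. The sum in $\varphi$ rises by at most $\sum_{j\in T'}(\pi_j'-\pi_j)=1-\varrho^{-2}\le2\ln\varrho$. Hence $w'\le\varrho^{-4}w$. Since $\pi'\le\varrho^2\pi$, we have $w'\pi'\pi'^T\le w\pi\pi^T$ entrywise.

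Suppose that $f$ is large for $V$ but not for $V'$. Since $f^Tu=0$, inequality~\eqref{eq:peel} with $U=V'$ gives $b'\le4\sqrt K(\sqrt K-r')$. Thus $b'+10\sqrt Kr'\le10K\le\theta$. If $r'>0$, put $\varrho=\sqrt K/r'\ge1$. Then $\gamma'\ge4+\varrho(8+\ln2K)$, so $\varphi'\le12-\gamma'\le-2\ln\varrho-\ln2K$. Hence $w'\le r'^2/(2K)$, and
\begin{equation}\label{eq:new}
w'\pi'\pi'^T\preceq w'\diag(\pi')\preceq D_{f,V'} .
\end{equation}

Replace the newly medium terms of $M_{V'}$ by their bounds in~\eqref{eq:new}. This gives a matrix $\widetilde M\succeq M_{V'}\succeq0$ with $0\le\widetilde M\le M_V$ entrywise. The norm and the function $\bone^T(I-M)^{-1}\bone$ are monotone under both comparisons, the entrywise one by the Perron--Frobenius theorem and the Neumann series. Thus $0\le\Psi_{V'}(u)\le\Psi_V(u)$ and $u\in S_{V'}$.

At $u=0$ and $V'=[m]$, the argument for~\eqref{eq:new} applies to every row that is not large. It gives the conditions on $b$ and $M_{[m]}(0)\preceq I/K$. Hence $0\in S_{[m]}$.

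\emph{Smoothness.} Let $u\in S_V$. The matrix $M_V(u)$ has a nonnegative unit top eigenvector, whose inner product with $\bone$ is at least $1$. Hence $\|M_V(u)\|\le1-1/(3m)$. On $Q$, every medium row satisfies
\begin{equation}\label{eq:grad}
\Big|\frac{\partial\varphi}{\partial u_j}\Big|\le\sqrt{\pi_j/K}+2\pi_j\le3\sqrt{\pi_j/K}\quad(j\in V),\qquad\nabla^2\varphi=-2\diag(\pi).
\end{equation}
Since $r\ge1/m$ and $K\ge60$, the full gradients of $\varphi$ and $\gamma$ have norm at most $m^{3/2}$. If $L\ge12m^{5/2}$, then moving a distance $1/L$ within $Q$ multiplies each weight by at most $1+1/(6m)$. Thus $\|M_V\|\le1-1/(6m)$ on $N_V$. For $k\le3$, the $k$th derivative of $w$ along a unit vector is $O(m^{3k/2})w$, so that of $M_V$ has norm $O(m^{3k/2})$. The third derivative of $\Psi_V$ is therefore $O(m\cdot m^4\cdot m^{9/2})$. We take $L$ to be a sufficiently large absolute constant times $m^{10}$.

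\emph{Proof of (D2).} Let $v=|V|>s$ and $\hat u\in N_V$. Write $M=M_V(\hat u)$ and $z=(I-M)^{-1}\bone$. Define two quadratic forms on $\R^V$ by
\[
A(g)=\sum_{f\text{ medium}}w(\pi^Tz)^2(\nabla\varphi^Tg)^2,\qquad C(g)=\sum_{f\text{ medium}}w(\pi^Tz)^2\sum_j\pi_jg_j^2 .
\]
Let $\dot M=\sum w(\nabla\varphi^Tg)\pi\pi^T$ be the derivative of $M$ along $g$. Differentiating twice gives
\begin{equation}\label{eq:hess}
g^T\nabla^2\Psi_V(\hat u)g=A(g)-2C(g)+2(\dot Mz)^T(I-M)^{-1}(\dot Mz)-2\|g\|^2 .
\end{equation}
The matrix with columns $\sqrt w\,\pi$ has norm at most $1$, so $\|\dot Mz\|^2\le A(g)$. Also, $\sum w\le\bone_V^TM\bone_V\le v$, and hence $\tr M\le\sum w/K+v/K\le2v/K$.

Let $\mathcal E(V,\hat u)\subseteq\R^V$ be defined by four groups of linear equations.
\begin{enumerate}
\item Require $f^Tg=0$ for all large rows. Up to sign, there are at most $v/K$ of them.
\item Require $f_T^Tg=0$ for all medium rows with $\gamma(\hat u)\le11$. These rows have $w\ge K$, so there are at most $v/K$ of them.
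\item Require $\dot Mz$ to be orthogonal to the eigenvectors of $M$ with eigenvalue above $\frac12$. This takes at most $4v/K$ equations, and it bounds the third term of~\eqref{eq:hess} by $4A(g)$.
\item The form $C$ is diagonal, and $A_{jj}\le9C_{jj}/K$ by~\eqref{eq:grad}. Coordinates with $C_{jj}=0$ thus appear in neither form. On the others, $C^{-1/2}AC^{-1/2}$ has trace at most $9v/K$. Require $C^{1/2}g$ to be orthogonal to its eigenvectors with eigenvalue above $\frac25$. This takes at most $23v/K$ equations, and it gives $5A(g)\le2C(g)$.
\end{enumerate}
On this subspace, \eqref{eq:hess} is at most $-2\|g\|^2$. Its dimension is at least
\[
(1-30/K)v>(1-\varepsilon/2)(1+\varepsilon)(t+1)\ge t+1,
\]
and hence at least $t+2$.

\emph{Proof of (D3).} The first group of equations preserves the conditions on large rows. For any other row, $b$ changes by $f_T^Tg$. This is zero if $r=0$ or $\gamma(\hat u)\le11$. Otherwise, $\gamma(u+g)\ge11-m^{3/2}/L\ge10$. Finally, $\|M_V(u+g)\|<1$ because $u+g\in N_V$, and $\Psi_V(u+g)\le\Psi_V(u)\le3m$ by hypothesis. Thus $u+g\in S_V$. \hfill$\blacksquare$

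\end{document}
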